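\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}

\title{Indeterminacy of SMACOF Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimizers of stress are determined only up to rigid motions, and the convergence analysis of SMACOF removes this freedom by rotating to principal components. We ask whether any other continuous freedom can remain when all weights and all dissimilarities are positive. For every dimension $p\geq2$ and every non-empty compact real algebraic set $M$ we construct a problem, with positive dissimilarities and with all weights arbitrarily close to one, whose global minimizers, up to congruence, form two disjoint copies of $M$. These minimizers have distinct points and distinct singular values. Thus SMACOF can have a manifold of optimal fixed points, of any dimension, even after rotation to principal components. The examples have very many points, and their dissimilarities need not satisfy the triangle inequality. The case of exactly equal weights remains open.
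\end{abstract}

\tableofcontents

\section{Introduction}

The loss function of metric least squares multidimensional scaling is the \emph{stress} (Kruskal (1964))
\begin{equation}
\sigma(X)=\frac12\sum_{1\leq i<j\leq n}w_{ij}(\delta_{ij}-d_{ij}(X))^2 .
\end{equation}
The rows $x_i$ of the $n\times p$ \emph{configuration} $X$ are points in $\R^p$, and $D(X)=\{d_{ij}(X)\}$ is their matrix of Euclidean distances. Minimization of $\sigma$ is the \emph{pMDS problem}. We call the problem \emph{positive} if the weights $w_{ij}$ and the dissimilarities $\delta_{ij}$ are positive for all $i<j$.

Configurations with the same distances are \emph{congruent}. They differ by a translation and an orthogonal transformation, and they have the same stress. We therefore define the \emph{solution set} as the set of distance matrices of the global minimizers.

Is rigid motion the only continuous indeterminacy of a positive problem? In other words, is its solution set finite? We show that it need not be, for any $p\geq 2$, and that it can contain any compact manifold as a union of components.

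\section{Notation}

We use the notation of De Leeuw (2024a). The $e_i$ are unit vectors, $e$ is the vector of ones, $A_{ij}=(e_i-e_j)(e_i-e_j)'$, and
\[
V=\sum_{i<j}w_{ij}A_{ij},\qquad B(X)=\sum_{i<j,\ d_{ij}(X)>0}\frac{w_{ij}\delta_{ij}}{d_{ij}(X)}A_{ij}.
\]
We do not normalize the dissimilarities. Up to an additive constant, stress is
\begin{equation}
\frac12\tr X'VX-\sum_{i<j}w_{ij}\delta_{ij}d_{ij}(X).
\label{eq:form}
\end{equation}
Conversely, take any symmetric doubly-centered $V$ with negative off-diagonal elements, and any positive coefficients for the distances. These define a positive problem, with $w_{ij}=-v_{ij}$. This is how our problems will be specified.

SMACOF iterates the \emph{Guttman transform} $\Gamma(X)=V^+B(X)X$ (De Leeuw (1977)). The map $\Pi$ rotates a configuration with distinct singular values to principal components, and \emph{mSMACOF} iterates $\Pi\Gamma$.

The plane of the first two coordinates of $\R^p$ is identified with $\C$. We write $\ii$ for the imaginary unit and a bar for complex conjugation.

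\section{Indeterminacy}

De Leeuw (1988, 2024a) introduces mSMACOF because the fixed points of $\Gamma$ are never isolated. The rotation $\Pi$ removes $\frac12p(p-1)$ unit eigenvalues of the derivative $\mathcal D\Gamma$. If all the others are less than one, the fixed point becomes a point of attraction. This cannot happen if it lies on a continuum of non-congruent fixed points.

For positive problems such a continuum of global minimizers is excluded in several familiar cases.
\begin{enumerate}
\item If $p=1$ then $\Gamma$ takes only finitely many values.
\item If the minimum of stress is zero then the optimal distances are the $\delta_{ij}$.
\item If $V-B(X)$ is positive semi-definite at a minimizer then the solution is unique, because stress is strictly convex in $XX'$ (De Leeuw (2024b)). This covers the Ekman example in De Leeuw (2024a).
\item For fixed weights and almost all dissimilarities the solution is unique, because almost every point has a unique nearest point in a given closed set (Erd\H{o}s (1945)).
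\end{enumerate}

If zero weights are allowed, continua are well known. A problem with zero stress and missing dissimilarities is a mechanical linkage. Kapovich and Millson (2002, theorem B) prove that every compact real algebraic set occurs, in finitely many disjoint copies, as the moduli space of a planar linkage. That theorem is the model for ours, but its proof needs the missing pairs. In a positive problem each pair whose distance varies contributes a varying square root to \eqref{eq:form}, always with the same sign, and these terms have to cancel exactly.

Related finiteness questions arise in mechanics. Smale (1998) asks whether central configurations of positive masses are finite in number. The continuum of Roberts (1999) uses a negative mass, and those of Nurowski (2026) use polynomial potentials. Enciso and Peralta-Salas (2026) prove finiteness for the equilibria of point charges of one sign. None of these results applies to stress, and we know of no earlier positive pMDS problem with an infinite solution set.

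\begin{theorem}
Let $p\geq2$ and $0<\varepsilon<1$. Let $F$ be a real polynomial on $\R^m$ whose zero set $M$ is non-empty and compact. Then for some $n$ there is a positive pMDS problem with $|w_{ij}-1|<\varepsilon$ for all $i<j$, and there are real analytic maps $Z_+$ and $Z_-$ from an open ball containing $M$ to the column-centered configurations, with these properties.
\begin{enumerate}
\item The global minimizers of stress are exactly the configurations congruent to some $Z_\pm(v)$ with $v\in M$.
\item The map $(\pm,v)\mapsto D(Z_\pm(v))$ is an injective immersion, and $Z_\pm(v)$ has no coincident points.
\item $Z_\pm(v)'Z_\pm(v)$ is a constant diagonal matrix with a positive and strictly decreasing diagonal.
\end{enumerate}
In particular the solution set is homeomorphic to two disjoint copies of $M$.
\end{theorem}

The proof occupies sections \ref{sec:fun} to \ref{sec:global}. We put the points on a circle, in rigid groups that rotate relative to one another. Chords of a circle are linear in products of half-angle exponentials, which is the classical way to construct point sets with rational distances, and this eliminates the square roots. As in the inverse MDS of De Leeuw and Groenen (1997), we then treat stationarity as a linear condition on $w_{ij}$ and $w_{ij}\delta_{ij}$. We solve it with positive coefficients for a whole family of configurations at once. Finally we add quadratic penalties that cut $M$ out of the family.

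\section{Rotations}\label{sec:fun}

Let $y=(y_0,\dots,y_m)$. List each of the linear forms $y_g+y_h$, with $0\leq g\leq h\leq m$, twice in succession. This defines an injective linear map $\ell:\R^{m+1}\to\R^J$ with $J=(m+1)(m+2)$. We work with a free variable $t\in\R^J$, and substitute $t=\ell(y)$ in section \ref{sec:local}.

Fix $L\geq\max(11,\deg F)$. Choose $\gamma_b=\kappa_b+\ii\mu_b$, for $b=1,\dots,L$, with the $2L$ real numbers $\kappa_b,\mu_b$ algebraically independent over $\mathbb Q$. Then the $\gamma_b,\bar\gamma_b$ are also algebraically independent. For a real argument $s$ put
\[
f_b(s)=1+\gamma_bs,\qquad \beta_b(s)=2\arg f_b(s),\qquad \beta_b(0)=0 .
\]
The derivative of $\beta_b$ at zero is $2\mu_b\neq0$.

Consider the grid $G=\{1,\dots,J\}\times\{1,\dots,L\}$. To the cell $\alpha=(a,b)$, in \emph{row} $a$, we attach the angle $\beta_\alpha(t)=\beta_b(t_a)$. For $\Omega\subseteq G$ and a sign pattern $k\in\{\pm1\}^\Omega$ define
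\[
\omega_k=\exp\Big(\frac\ii2\sum_{\alpha\in\Omega}k_\alpha\beta_\alpha\Big),\qquad z_k=\omega_k^2,\qquad N_\Omega=\prod_{(a,b)\in\Omega}|f_b(t_a)|^2 .
\]
Thus $\omega_k\sqrt{N_\Omega}$ is a product with one factor $f_b(t_a)$ or $\overline{f_b(t_a)}$ for each cell.

Let $\mathcal V_\Omega$ be the space of functions $P/N_\Omega$, where $P$ is a complex polynomial whose degree in $t_a$ is at most twice the number of cells of $\Omega$ in row $a$. It contains the constants and all products $\omega_k\omega_l$. We call $P/N_\Omega$ \emph{flat} if $P$ is in the ideal $(t_1^2,\dots,t_J^2)$. If $\Omega=G$ we drop the subscript.

\begin{lemma}\label{lem:span}
Suppose $\Omega$ has at least five cells in each row. Then the $z_k$ span $\mathcal V_\Omega$ over $\C$, and every flat element of $\mathcal V_\Omega$ is a \emph{real} linear combination of the $z_k$.
\end{lemma}

\begin{proof}
First take one row, with $r$ cells and a scalar variable $t$. Write $f_b^2=C_b+\ii S_b$, with
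\[
C_b=(1+\kappa_bt)^2-\mu_b^2t^2,\qquad S_b=2\mu_bt(1+\kappa_bt).
\]
The real span of the $N_\Omega z_k=\prod(C_b+\ii k_bS_b)$ is the real span of the $2^r$ products that have, for each $b$, either the factor $C_b$ or the factor $\ii S_b$. Call a product odd or even according to its number of factors $S_b$. Replace each factor $Q(t)$ by $t^2Q(1/t)$ and drop constant multipliers. The factors become
\[
\tilde C_b=(t+\kappa_b)^2-\mu_b^2,\qquad \tilde S_b=t+\kappa_b .
\]
Let $\mathcal P_j$ be the real polynomials of degree at most $j$. We claim that for $r\geq4$ the odd products span $\mathcal P_{2r-1}$.

For $r=4$ this says that an $8\times8$ determinant is non-zero. The determinant is an integer polynomial in the $\kappa_b$ and $\mu_b^2$, so one formal specialization suffices. Take $(\kappa_b,\mu_b^2)=(0,\pm1)$ and $(-1,\pm1)$, and put $u=t-1$. The odd products then have the same span as
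\[
\{t^4-1,\ t^2\}\cdot\{u,\ u^3\}\quad\text{together with}\quad\{t,\ t^3\}\cdot\{u^4-1,\ u^2\}.
\]
The four products $t^2u,\ t^2u^3,\ tu^2,\ t^3u^2$ span $tu\,\mathcal P_3$. Next,
\[
(t^3-t)(u^4-1)=tu\,(t^5-3t^4+\cdots),\qquad (u^3-u)(t^4-1)=tu\,(t^5-2t^4+\cdots),
\]
so the span contains $tu\,\mathcal P_5$. The remaining products $t(u^4-1)$ and $u(t^4-1)$ have values $(0,-1)$ and $(1,0)$ at $t=0,1$. Hence the span is $\mathcal P_7$.

For $r\geq5$ use induction, leaving out in turn two different cells $b$ and $c$. The span of the odd products contains $\tilde C_b\mathcal P_{2r-3}+\tilde C_c\mathcal P_{2r-3}$. Since $\tilde C_b$ and $\tilde C_c$ are coprime, this space has dimension $2(2r-2)-(2r-4)=2r$. This proves the claim. In the same way, for $r\geq5$ the span of the even products contains $\tilde S_b\mathcal P_{2r-3}+\tilde S_c\mathcal P_{2r-3}=\mathcal P_{2r-2}$.

In the original variable, the real span of the $N_\Omega z_k$ therefore contains $\ii t\,\mathcal P_{2r-1}$ and $t^2\mathcal P_{2r-2}$. It also contains $\prod C_b$, which has constant term one. Both assertions follow for a single row.

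In general $\mathcal V_\Omega$ is the tensor product of the spaces of the rows, and the $z_k$ are the products of the corresponding functions of the rows. This gives the first assertion. A flat element is a sum of products over the rows, each with a flat factor in some row. Expand the other factors with complex coefficients, absorb these coefficients in the flat factor, and expand that factor with real coefficients.
\end{proof}

\section{Balance}

From now on $k$ and $l$ range over the $K=2^{JL}$ sign patterns on the whole grid. For $s,t\in\R^J$ define
\begin{align}
\Psi_{kl}(s,t)&=\overline{(\omega_k\omega_l)(s)}\,(\omega_k\omega_l)(t)\,\big\{(\bar\omega_k\omega_l)(s)-(\bar\omega_k\omega_l)(t)\big\}\label{eq:psi1}\\
&=\bar z_k(s)\,\omega_k(t)\,\omega_l(t)-\bar\omega_k(s)\,\bar\omega_l(s)\,z_l(t).\label{eq:psi2}
\end{align}
A complex $K\times K$ matrix $H$ is \emph{balanced} if $\sum_{k,l}h_{kl}\Psi_{kl}$ vanishes identically. Because $\overline{\Psi_{kl}(t,s)}=-\Psi_{lk}(s,t)$, the conjugate transpose of a balanced matrix is balanced. The next lemma is the source of the positive dissimilarities.

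\begin{lemma}\label{lem:balance}
There is a balanced Hermitian matrix all of whose elements have positive real part.
\end{lemma}

\begin{proof}
Call a pair $(k,l)$ \emph{far} if $k$ and $l$ disagree in at least five cells of every row, and \emph{near} otherwise.

\textbf{Far pairs.} Group the ordered far pairs by the value of $k+l$. Within a group the set $\Omega$ of disagreements is fixed, and so is the function $\omega_k\omega_l$. A pair in the group is determined by $\chi=l|_\Omega$. Transposition replaces $\chi$ by $-\chi$, and $\bar\omega_k\omega_l=z_\chi$. The real function
\[
h=\sum_\chi(z_\chi-1)=2^{|\Omega|}\Big(\prod_{\alpha\in\Omega}\cos\beta_\alpha-1\Big)
\]
is a flat element of $\mathcal V_\Omega$, because $\cos\beta_b=C_b/|f_b|^2$ and $C_b\equiv|f_b|^2$ modulo $t^2$. By lemma \ref{lem:span} we have $\ii h=\sum r_\chi z_\chi$ with real $r_\chi$. Conjugation shows that we may replace $r_\chi$ by $\frac12(r_\chi-r_{-\chi})$, so we may assume $r_{-\chi}=-r_\chi$. Now
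\[
\sum_\chi(1+\ii r_\chi)z_\chi=(h+2^{|\Omega|})-h
\]
is constant. Give the pair $\chi$ the element $1+\ii r_\chi$. By \eqref{eq:psi1} the group contributes zero. We obtain a balanced Hermitian matrix $H_1$ with real part one on the far pairs, and with zero elements on the near pairs.

\textbf{Near pairs.} If $(k,l)$ is near then, since $L\geq11$, some row has a set $\Omega$ of seven cells on which $k$ and $l$ agree. Consider the $128$ functions $\bar z_\chi(s)\omega_\chi(t)$ with $\chi\in\{\pm1\}^\Omega$. Multiplied by $N_\Omega(s)\sqrt{N_\Omega(t)}$ they are polynomials of degree at most $14$ in one variable and at most $7$ in another. Such polynomials form a space of dimension $120$. So there is a non-trivial relation
\begin{equation}
\sum_\chi\zeta_\chi\,\bar z_\chi(s)\,\omega_\chi(t)=0,
\label{eq:rel}
\end{equation}
with coefficients in the field generated by the $\gamma_b$ and $\bar\gamma_b$. The automorphisms of this field that interchange $\gamma_b$ and $\bar\gamma_b$ for selected $b$ permute the $128$ polynomials transitively. We may therefore assume that $\zeta_\chi=1$ for $\chi=k|_\Omega$. Setting $s=t$ in \eqref{eq:rel} gives $\sum\zeta_\chi\bar\omega_\chi=0$.

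Let $k[\chi]$ be $k$ with its signs on $\Omega$ replaced by $\chi$. By \eqref{eq:psi2} the two relations give
\[
\sum_\chi\zeta_\chi\Psi_{k[\chi],l}=0 .
\]
Thus $\Psi_{kl}$ is a linear combination of the functions of pairs with strictly more disagreements. By downward induction it is a linear combination of the functions of far pairs. Adding these relations over all near pairs, we obtain a balanced matrix with element one on every near pair. Its Hermitian part $H_2$ has the same properties.

The matrix $H_2+TH_1$, for a large real $T$, proves the lemma.
\end{proof}

\section{Stationary Configurations}

Fix a matrix $H$ as in lemma \ref{lem:balance}, and an even $q\geq6$ so large that $|\arg h_{kl}|<\pi/2-\pi/q$ for all $k,l$.

For each $k$ choose a regular $q$-gon inscribed in the unit circle of $\C$, with no vertex used twice and no vertex at $\pm1$. Its vertices form \emph{body} $k$. Let $o$ be the pattern that is $+1$ on the odd rows and $-1$ on the even rows, so that
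\begin{equation}
z_o(\ell(y))=1\quad\text{for all }y.
\label{eq:o}
\end{equation}
Add the two points $\pm1$ to body $o$. Every body has its centroid at the origin. If $p\geq3$ we also use the \emph{axis points} $\pm e_j/j\in\R^p$, for $j=3,\dots,p$. Let $n$ be the total number of points.

Write $\xi_i$ for the position of point $i$ of a body. In the configuration $X(t)$, point $i$ of body $k$ is moved to $\xi_iz_k(t)$, and the axis points stay where they are. A pair of points is \emph{moving} if they belong to two different bodies. All other pairs are \emph{rigid}, and have a constant positive distance $d_{ij}^0$.

Let $i$ be in body $k$ and $j$ in body $l\neq k$. Write $\xi_j=\xi_ie^{\ii\vartheta}$ with $0<\vartheta<2\pi$, and put $\nu_{ij}=-\ii e^{\ii\vartheta/2}$. Then $\re\nu_{ij}>0$ and
\[
\xi_iz_k-\xi_jz_l=\xi_i\nu_{ij}\,\omega_k\omega_l\cdot2\re(\nu_{ij}\bar\omega_k\omega_l).
\]
So for $t$ in a small ball $U$ around zero, the length and the direction of $x_i-x_j$ are
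\begin{equation}
d_{ij}(t)=\nu_{ij}\bar\omega_k\omega_l+\bar\nu_{ij}\omega_k\bar\omega_l>0,\qquad u_{ij}(t)=\xi_i\nu_{ij}\,\omega_k\omega_l .
\label{eq:chord}
\end{equation}
Suppose $k$ and $l$ differ in a single cell, in row $a$, and $\nu_{ij}$ is not real. Then $d_{ij}$ is a function of $t_a$ alone, with non-zero derivative at zero. After shrinking $U$, the map $t\mapsto D(X(t))$ is therefore an injective immersion on $U$.

\begin{lemma}\label{lem:stat}
There are $c_{ij}>0$, one for each moving pair, and a symmetric doubly-centered matrix $V_1$, such that the gradient of
\[
\psi(X)=\frac12\tr X'V_1X-\sum_{\rm moving}c_{ij}d_{ij}(X)
\]
vanishes at $X(t)$ for all $t\in U$.
\end{lemma}

\begin{proof}
For each unordered pair of bodies, taken in one order $k,l$, we first find $c_{ij}>0$ with
\begin{equation}
\sum_{i\in k,\ j\in l}c_{ij}\,\big(\nu_{ij},\ \xi_i\xi_j\nu_{ij},\ \xi_i\xi_j\bar\nu_{ij}\big)=(h_{kl},0,0).
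\label{eq:triple}
\end{equation}
Ignore the points $\pm1$ for the moment. For fixed $i$ the $q$ numbers $\nu_{ij}$ are equally spaced on the right half of the unit circle, with gaps $\pi/q$. By the choice of $q$, the number $h_{kl}/q$ is a combination of them with positive coefficients. Extend these coefficients to all $i$ by simultaneous rotation of the two polygons. This rotation leaves $\nu_{ij}$ unchanged, while $\xi_i\xi_j$ runs through the vertices of a regular $(q/2)$-gon. Hence \eqref{eq:triple} holds.

The triples used so far span $\C^3$ over $\R$. Indeed, suppose $\re\{a_1\nu+\xi_i\xi_j(a_2\nu+a_3\bar\nu)\}$ vanishes on all of them. Simultaneous rotation gives $\re(a_1\nu)=0$ and $a_2\nu+a_3\bar\nu=0$ for all $q$ values of $\nu$, and so $a_1=a_2=a_3=0$. Consequently we can give the pairs that involve $\pm1$ small positive coefficients, and restore \eqref{eq:triple} by a small change in the others.

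The gradient of $\sum c_{ij}d_{ij}$ at $X(t)$ is $Y(t)=\sum c_{ij}(e_i-e_j)u_{ij}(t)'$, with $u_{ij}$ read as a vector in $\R^p$. It has two properties.

First, its rows are complex combinations of products $\omega_k\omega_l$. By lemma \ref{lem:span} they are complex combinations of the $z_k$, and hence real combinations of the $\xi_iz_k$. So $Y(t)=AX(t)$ for a constant real matrix $A$.

Second,
\begin{equation}
X(s)'Y(t)-Y(s)'X(t)=\sum_{\rm moving}c_{ij}\,(d_{ij}(s)-d_{ij}(t))\,u_{ij}(s)u_{ij}(t)'=0 .
\label{eq:sym}
\end{equation}
To see that the sum vanishes, note that a real combination of $2\times2$ matrices $uv'$ is zero if the same combinations of the complex numbers $\bar uv$ and $uv$ are zero. For $\bar uv$, formulas \eqref{eq:chord} and \eqref{eq:triple} show that bodies $k$ and $l$ contribute $h_{kl}\Psi_{kl}+h_{lk}\Psi_{lk}$. The total is zero because $H$ is balanced and $\Psi_{kk}=0$. For $uv$ we use $(\xi_i\nu_{ij})^2=-\xi_i\xi_j$. Each pair of bodies then contributes zero, by the last two components of \eqref{eq:triple}.

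Let $P$ be the orthogonal projector on the span of the columns of all $X(t)$ with $t\in U$. By \eqref{eq:sym} the matrix $PAP$ is symmetric. Therefore
\[
V_1=AP+PA'-PAP
\]
is symmetric and $V_1P=AP$, which gives $V_1X(t)=Y(t)$. Since $X(t)$ and $Y(t)$ are column-centered we have $Pe=0$ and $e'AP=0$. Hence $V_1e=0$.
\end{proof}

It follows that $\psi(X(t))$ has a constant value $\psi_*$ on $U$.

\section{Local Penalties}\label{sec:local}

The matrix $V_1$ does not yet define positive weights, and the $X(t)$ need not be minima of $\psi$. We correct both by adding penalties. We restrict the family to $X[y]=X(\ell(y))$, and call $\zeta\in\C^K$ a \emph{relation} if $\sum\zeta_kz_k(\ell(y))=0$ for all $y$. The next lemma says that, to first order, the relations allow no rotations of the bodies other than the intended ones.

\begin{lemma}\label{lem:rigid}
Suppose $\theta\in\R^K$ satisfies $\sum\zeta_k\theta_k=0$ for every relation $\zeta$. Then there are $\theta_*\in\R$ and $\dot y\in\R^{m+1}$ such that, for all $k$,
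\[
\ii\theta_k=\ii\theta_*+\mathcal D(z_k\circ\ell)(0)[\dot y].
\]
\end{lemma}

\begin{proof}
By lemma \ref{lem:span} and the hypothesis, $\Lambda(z_k)=\theta_k$ defines a complex linear functional on $\mathcal V$. It vanishes on every $h$ with $h\circ\ell=0$. It also vanishes on every flat $h$. For then $h$ and $\ii h$ are both real combinations of the $z_k$, so that $\Lambda(h)$ and $\ii\Lambda(h)$ are both real.

Now suppose $h=P/N\in\mathcal V$, and $h\circ\ell$ vanishes at zero together with its first derivatives. The squares $(y_g+y_h)^2$ span all quadratic forms in $y$. So $P\circ\ell$ is in the ideal generated by the $\ell_a^2$. Since $\ell$ is injective, this means
\[
P=\sum_at_a^2P_a+\sum_j\lambda_jQ_j,
\]
with polynomials $P_a,Q_j$ and linear forms $\lambda_j$ that vanish on the range of $\ell$. By moving terms to the first sum we may assume that each $Q_j$ has degree at most one in each variable. Then the second sum, divided by $N$, belongs to $\mathcal V$ and vanishes on the range of $\ell$. The remainder of $h$ belongs to $\mathcal V$ and is flat. Hence $\Lambda(h)=0$.

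Thus $\Lambda(h)$ is a complex linear combination of the value and the first partial derivatives of $h\circ\ell$ at zero. For $h=z_k$ the value is one and the derivatives are purely imaginary. Taking real parts gives the result.
\end{proof}

Let body $k$ have $n_k$ points, and let $n_0=\sum n_k$. For an arbitrary configuration $X$, write $\hat x_k$ for the centroid of body $k$ and $\hat x$ for the centroid of the $n_0$ points of all bodies. Put $b_{ij}=n_0/n_k$ for pairs within body $k$, and $b_{ij}=1$ for pairs that involve an axis point. Define
\begin{equation}
\tau_0(X)=\frac12\sum_{\rm rigid}b_{ij}(d_{ij}(X)-d^0_{ij})^2+\frac{n_0}2\sum_kn_k\|\hat x_k-\hat x\|^2 .
\end{equation}
The decomposition of a sum of squares into within and between parts shows that
\begin{equation}
\tau_0(X)=\frac12\sum_{i<j}d_{ij}^2(X)-\sum_{\rm rigid}b_{ij}d_{ij}^0\,d_{ij}(X)+\text{constant}.
\label{eq:tau0}
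\end{equation}

For $\zeta\in\C^K$ define $g_\zeta\in\R^n$. Its element $i$ is $\frac2q\re(\zeta_k\bar\xi_i)$ if $i$ is a vertex of polygon $k$, and zero for the remaining points. Then $e'g_\zeta=0$. If the vertices of each polygon $k$ are placed at $x_i=Q_k\xi_i$, for a real linear map $Q_k:\C\to\R^p$, then
\begin{equation}
X'g_\zeta=\sum_kQ_k\zeta_k .
\label{eq:g}
\end{equation}
In particular $X[y]'g_\zeta=\sum\zeta_kz_k(\ell(y))$. We put
\[
\tau_1(X)=\tau_0(X)+\frac12\sum_\zeta\|X'g_\zeta\|^2,
\]
where $\zeta$ runs through a basis, over $\R$, of the space of relations. Like $\psi$, the function $\tau_1$ is invariant under congruence. It vanishes at every $X[y]$.

We also need the mean rotation
\[
\phi(y)=\frac1K\sum_kz_k(\ell(y))=\prod_{\alpha\in G}\cos\beta_\alpha(\ell(y)).
\]
It has a non-degenerate local maximum $\phi(0)=1$. Fix an open ball $\mathcal B$ around zero whose closure is mapped into $U$ by $\ell$, and so small that the radial derivative of $\phi$ is negative at all non-zero points of that closure. Let $\mathcal M$ be the set of configurations congruent to some $X[y]$ with $y\in\mathcal B$. Since $y\mapsto D(X[y])$ is an embedding on $\mathcal B$, and $X[y]$ is centered and of rank $p$, the set $\mathcal M$ is a smooth submanifold of $\R^{n\times p}$.

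\begin{lemma}\label{lem:local}
There is an open set $\mathcal O$ containing $X[0]$ and closed under congruence, on which $|\psi-\psi_*|\leq C\tau_1$ for a constant $C$, and on which all zeros of $\tau_1$ belong to $\mathcal M$.
\end{lemma}

\begin{proof}
Near $X[0]$ the function $\tau_1$ is a sum of squares of smooth functions that vanish on $\mathcal M$. So the null space of its Hessian at $X[0]$ contains the tangent space of $\mathcal M$. We show the two are equal.

Let $\dot X$ be in the null space. It preserves all rigid distances to first order. Body $k$ and the axis points together affinely span $\R^p$, and all pairs among them are rigid. On these points $\dot X$ is therefore an infinitesimal rigid motion $x\mapsto A_kx+v_k$, with $A_k$ anti-symmetric. The centroid term of $\tau_0$ makes all $v_k$ equal. Subtract the rigid motion of body $o$ from $\dot X$. What remains fixes the axis points, and moves point $i$ of body $k$ with velocity $\ii\theta_k\xi_i$, for some real $\theta_k$. By \eqref{eq:g} we have $\sum\zeta_k\theta_k=0$ for all relations. Lemma \ref{lem:rigid} now shows that $\dot X$ is tangent to $\mathcal M$.

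The Hessian of $\tau_1$ is thus positive definite on the normal spaces of $\mathcal M$ near $X[0]$. Taylor expansion along these normal spaces gives
\[
\tau_1(X)\geq c\operatorname{dist}(X,\mathcal M)^2,\qquad |\psi(X)-\psi_*|\leq c'\operatorname{dist}(X,\mathcal M)^2
\]
in an open neighborhood of $X[0]$, with $c>0$. The second inequality uses lemma \ref{lem:stat}. We take the neighborhood so small that $\mathcal M$ is closed in it, and let $\mathcal O$ consist of all configurations congruent to one of its elements.
\end{proof}

\section{Global Minima}\label{sec:global}

We still have to exclude configurations far from $X[0]$, and to impose the equation $F=0$. For $\lambda<1$ define $\zeta^*\in\R^K$ by $\zeta_k^*=1/K$ for $k\neq o$ and $\zeta_o^*=1/K-\lambda$. By \eqref{eq:o} and \eqref{eq:g},
\begin{equation}
\|X[y]'g_{\zeta^*}\|=\|X[y]'g_{\ii\zeta^*}\|=|\phi(y)-\lambda| .
\label{eq:level}
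\end{equation}

\begin{lemma}\label{lem:global}
If $\lambda$ is close enough to one, then every $X$ with $\tau_0(X)=0$ and $X'g_{\zeta^*}=X'g_{\ii\zeta^*}=0$ belongs to $\mathcal O$.
\end{lemma}

\begin{proof}
Translate $X$ so that the common centroid of the bodies is the origin. Body $k$, together with the axis points, is then obtained from the same points in $X[0]$ by an orthogonal transformation $Q_k$. By \eqref{eq:g} we have $K^{-1}\sum Q_k\xi=\lambda Q_o\xi$ for $\xi=1$ and $\xi=\ii$, and hence for all $\xi\in\C$. For $|\xi|=1$ this gives
\[
\frac1K\sum_k\|Q_k\xi-Q_o\xi\|^2=2(1-\lambda).
\]
After applying $Q_o^{-1}$, every point is within $\sqrt{2K(1-\lambda)}$ of its position in $X[0]$.
\end{proof}

\begin{proof}[Proof of the theorem]
Fix $\lambda<1$ as in lemma \ref{lem:global}, and larger than the maximum of $\phi$ on the boundary of $\mathcal B$. The set $\Sigma=\{y\in\mathcal B:\phi(y)=\lambda\}$ is compact. It meets each ray from the origin exactly once, and transversally. In particular it meets the $y_0$-axis in two points. By the implicit function theorem and compactness, the part of $\Sigma$ above a small ball around zero in $\R^m$ consists of two disjoint analytic graphs $y_0=\varphi_\pm(y_1,\dots,y_m)$. Choose $r>0$ so that $rM$ lies in this ball, and define
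\[
Z_\pm(v)=X[\varphi_\pm(rv),\,rv].
\]

Property 2 holds because $t\mapsto D(X(t))$ is an injective immersion on $U$, with positive distances. Each polygon contributes $q/2$ times the identity to the leading $2\times2$ block of $X[y]'X[y]$, and by \eqref{eq:o} the points $\pm1$ do not move. So
\[
X[y]'X[y]=\operatorname{diag}\big(\tfrac12Kq+2,\ \tfrac12Kq,\ 2/3^2,\ \dots,\ 2/p^2\big),
\]
which is property 3.

The forms $2y_1,\dots,2y_m$ occur among the coordinates of $\ell$, and $\deg F\leq L$. By lemma \ref{lem:span} there is therefore a $\zeta^F\in\C^K$ with
\begin{equation}
\sum_k\zeta^F_kz_k(\ell(y))=\frac{F(y_1/r,\dots,y_m/r)}{N(\ell(y))}.
\label{eq:F}
\end{equation}
Put
\[
\tau_2(X)=\tau_1(X)+\tfrac12\|X'g_{\zeta^*}\|^2+\tfrac12\|X'g_{\ii\zeta^*}\|^2+\tfrac12\|X'g_{\zeta^F}\|^2 .
\]
A zero of $\tau_2$ lies in $\mathcal O$ by lemma \ref{lem:global}, and so in $\mathcal M$ by lemma \ref{lem:local}. By \eqref{eq:level} and \eqref{eq:F}, the zeros of $\tau_2$ are exactly the configurations congruent to some $Z_\pm(v)$ with $v\in M$.

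Next, for a suitable $C>0$,
\begin{equation}
|\psi(X)-\psi_*|\leq C\tau_2(X)\qquad\text{for all }X\in\R^{n\times p}.
\label{eq:dom}
\end{equation}
On $\mathcal O$ this follows from lemma \ref{lem:local}. The centered configurations outside $\mathcal O$ form a closed set on which $\tau_2$ is continuous and positive. On that set $\tau_2$ grows at least quadratically, by \eqref{eq:tau0}, and $|\psi|$ grows at most quadratically. So the ratio is bounded there as well.

For $0<\varepsilon_1\leq1$ and $0<\varepsilon_2\leq\varepsilon_1/(2C)$ consider
\[
\tilde\sigma=\tau_0+\varepsilon_1(\tau_2-\tau_0)+\varepsilon_2(\psi-\psi_*).
\]
By \eqref{eq:dom} we have $\frac12\varepsilon_1\tau_2\leq\tilde\sigma\leq\frac32\tau_2$. So the global minimizers of $\tilde\sigma$ are the zeros of $\tau_2$.

Finally, up to a constant, $\tilde\sigma$ has the form \eqref{eq:form}. Its matrix is
\[
V=(nI-ee')+\varepsilon_1\sum g_\zeta g_\zeta'+\varepsilon_2V_1,
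\]
where the sum is over the vectors $g_\zeta$ used in $\tau_2$. This matrix is symmetric and doubly-centered. For small $\varepsilon_1$ the weights $w_{ij}=-v_{ij}$ are within $\varepsilon$ of one. The coefficient $w_{ij}\delta_{ij}$ is $b_{ij}d_{ij}^0$ for a rigid pair and $\varepsilon_2c_{ij}$ for a moving pair, and both are positive. This proves property 1.
\end{proof}

\section{Modified SMACOF}

Rotation to principal components is defined only up to the signs of the columns. Near a configuration that is already on its principal axes we take the rotation that is close to the identity. By property 3 this makes $\Pi$ analytic near each $Z_\pm(v)$.

\begin{corollary}
Let $p\geq2$ and $0<\varepsilon<1$, and let $M$ be a non-empty compact smooth manifold without boundary, of dimension $d\geq1$. There is a positive pMDS problem, with all weights within $\varepsilon$ of one, whose solution set is diffeomorphic to two copies of $M$. Each global minimizer, centered and rotated to principal components, has distinct points and distinct singular values, and satisfies the following.
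\begin{enumerate}
\item It is a fixed point of mSMACOF, but not a point of attraction.
\item The derivative $\mathcal D\Pi\Gamma$ has at least $d$ eigenvalues equal to one.
\item The derivative $\mathcal D\Gamma$ has at least $d+\frac12p(p-1)$ eigenvalues equal to one.
\end{enumerate}
\end{corollary}

\begin{proof}
By the Nash--Tognoli theorem (Tognoli (1973)), $M$ is diffeomorphic to a compact non-singular real algebraic set. Apply the theorem, with $F$ the sum of squares of the equations of this set. Up to the signs of the columns, the minimizers in question are the $Z_\pm(v)$ with $v\in M$. Stress is differentiable there, so $\Gamma(Z_\pm(v))=Z_\pm(v)$. By property 3 also $\Pi(Z_\pm(v))=Z_\pm(v)$. Every neighborhood of $Z_\pm(v)$ contains other such fixed points, which proves the first statement.

Differentiating the fixed point equations along $M$ gives $d$ independent eigenvectors, with eigenvalue one, of both derivatives. By property 2 no non-zero combination of them preserves all distances to first order. They are therefore independent of the eigenvectors $Z_\pm(v)A$ of $\mathcal D\Gamma$, with $A$ anti-symmetric, that come from rotation.
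\end{proof}

The corollary does not say that the iterations diverge. It says that the largest eigenvalue that remains after discarding the rotational ones can equal one at every global minimizer. The eigenvalue criterion of De Leeuw (2024a) then gives no convergence factor.

\section{Examples}

\subsection{Four Points}

A small example shows what positivity does. Take $n=4$, $p=2$, unit weights, $\delta_{12}=\delta_{34}=2$, and the other four dissimilarities zero. If $h$ is the distance between the midpoints of the segments $12$ and $34$, then
\[
\sigma(X)=2+(d_{12}-1)^2+(d_{34}-1)^2+2h^2 .
\]
The minimizers are two unit segments with a common midpoint, at an arbitrary angle $\vartheta$. This is the mechanism of $\tau_0$. The other four distances are $|\sin\frac12\vartheta|$ and $|\cos\frac12\vartheta|$, each twice. They are strictly concave in $\vartheta$ between collisions, so any positive dissimilarities for these pairs make stress vary along the family. Lemmas \ref{lem:balance} and \ref{lem:stat} show how to avoid this with many bodies and slightly unequal weights.

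\subsection{Spheres}

If we omit the term with $\zeta^F$ from $\tau_2$, the zeros of $\tau_2$ are the configurations congruent to some $X[y]$ with $y\in\Sigma$. The rest of the proof is unchanged. The solution set is then diffeomorphic to a single $m$-dimensional sphere. For $m=1$ we obtain a positive problem whose solution set is one closed curve. It has $J=6$ and $L=11$, and so $2^{66}$ bodies. We have made no attempt to keep $n$ small.

\section{Conclusion}

In two or more dimensions, positive weights and positive dissimilarities do not make the solution of an MDS problem locally unique up to rigid motion. Distinct singular values do not help, and neither does rotation to principal components. The condition that the non-rotational eigenvalues of $\mathcal D\Gamma$ are less than one is a real assumption on the data, even at a global minimum.

Our problems are exceptional, since almost all dissimilarities have a unique solution. We do not know the smallest $n$ for which a continuum exists, or whether one exists for dissimilarities that satisfy the triangle inequality. We also do not know whether the weights can be exactly equal. For that case a different construction is needed. With equal weights $\tr X'VX$ does not change when centered bodies rotate, and stress is strictly convex in their relative angles as long as no points pass each other.

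\section*{References}
\addcontentsline{toc}{section}{References}

De Leeuw, J. 1977. ``Applications of Convex Analysis to Multidimensional Scaling.'' In \emph{Recent Developments in Statistics}, 133--145. Amsterdam: North Holland.

De Leeuw, J. 1988. ``Convergence of the Majorization Method for Multidimensional Scaling.'' \emph{Journal of Classification} 5: 163--180.

De Leeuw, J. 2024a. ``Convergence of SMACOF.'' arXiv:2407.12945.

De Leeuw, J. 2024b. ``Global Minima by Penalized Full-dimensional Scaling.'' arXiv:2407.16645.

De Leeuw, J., and P. J. F. Groenen. 1997. ``Inverse Multidimensional Scaling.'' \emph{Journal of Classification} 14: 3--21.

Enciso, A., and D. Peralta-Salas. 2026. ``The Finiteness Conjecture for Equilibria of Electric Fields Generated by Point Charges of One Sign.'' arXiv:2609.03965.

Erd\H{o}s, P. 1945. ``Some Remarks on the Measurability of Certain Sets.'' \emph{Bulletin of the American Mathematical Society} 51: 728--731.

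Kapovich, M., and J. J. Millson. 2002. ``Universality Theorems for Configuration Spaces of Planar Linkages.'' \emph{Topology} 41: 1051--1107. Theorem B is cited from arXiv:math/9803150.

Kruskal, J. B. 1964. ``Multidimensional Scaling by Optimizing Goodness of Fit to a Nonmetric Hypothesis.'' \emph{Psychometrika} 29: 1--27.

Nurowski, P. 2026. ``Continuous Families of Central Configurations for Even-Power Homogeneous Potentials.'' arXiv:2610.04136.

Roberts, G. E. 1999. ``A Continuum of Relative Equilibria in the Five-Body Problem.'' \emph{Physica D} 127: 141--145.

Smale, S. 1998. ``Mathematical Problems for the Next Century.'' \emph{The Mathematical Intelligencer} 20 (2): 7--15.

Tognoli, A. 1973. ``Su una Congettura di Nash.'' \emph{Annali della Scuola Normale Superiore di Pisa} 27: 167--185.

\end{document}
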